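\documentclass[aip,jmp,amsmath,amssymb,reprint,onecolumn]{revtex4-1}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Gaussian optimality in the generalized strong subadditivity for fermionic systems with quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the best constant in the generalized strong subadditivity of the von Neumann entropy for even states of finite fermionic systems, with arbitrary Gaussian channels, arbitrary nonnegative weights and a quantum memory of unrestricted finite size.
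The constant is the maximum of an integral of classical Brascamp--Lieb functionals, and it is approached by Gaussian states.
More strongly, every state can be replaced by one Gaussian state, with a memory of explicitly bounded size, that has the same covariance matrix, almost the same conditional entropy, and no larger conditional entropy at the output of any Gaussian channel.
Without the memory, Gaussian optimality is false.
We also prove that a single matrix inequality characterizes the Brascamp--Lieb inequalities with memory for the relative entropy with respect to a faithful Gaussian state.
We obtain exact complete contraction coefficients of Gaussian channels, entropy decay at a size-independent rate for the heat-bath dynamics of free fermions with bounded one-particle energies at any positive temperature, and the optimality of Gaussian extensions for the fermionic squashed entanglement of Gaussian states.
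\end{abstract}

\maketitle

\section{Introduction and main results}

A \emph{fermionic system} $X$ of size $n$ is described by the algebra $\cC(X)$ generated by $n$ self-adjoint Majorana operators with
\begin{equation}
c_j\,c_k+c_k\,c_j=2\,\delta_{jk}\,,\qquad j,\,k=1,\,\ldots,\,n\,.
\end{equation}
The Majorana operators of different systems anticommute.
Let $\tau$ be the normalized trace that vanishes on every nonempty product of distinct Majorana operators.
A \emph{state} is a positive element $\rho$ with $\tau(\rho)=1$ that is an even polynomial in the Majorana operators.
All systems in this paper have finite size, and all states are even.
A state is \emph{faithful} if it is invertible.
The \emph{von Neumann entropy} and the \emph{covariance matrix} of $\rho$ are
\begin{equation}
S(X)=\frac n2\ln2-\tau(\rho\ln\rho)\,,\qquad A_{jk}=\tau(\rho\,c_j\,c_k)-\delta_{jk}\,.
\end{equation}
For even $n$, $S(X)$ is the usual entropy of the density matrix $2^{-n/2}\rho$ of $n/2$ modes.
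The covariance matrices are the purely imaginary Hermitian matrices with $\|A\|\le1$, and each of them determines a \emph{Gaussian state} $\omega(A)$ (see Section \ref{sec:prel}).
Given a second fermionic system $M$, the memory, we write $S(X|M)=S(XM)-S(M)$.
This includes ordinary finite-dimensional memories, since they embed in the even part of $\cC(M)$.

How much can a memory know about several linear functions of the Majorana operators, if it knows little about the whole system?
We make the question precise with the following definitions.

\begin{defn}[Gaussian channel]
A \emph{Gaussian channel} $\Phi=(B,N)$ from $X$ to a system $Y$ of size $m$ is given by a real $m\times n$ matrix $B$ and a purely imaginary Hermitian matrix $N$ with $I-BB^T+N\ge0$ \cite{bravyi}.
We can write $N=(I-BB^T)^{1/2}A_Z(I-BB^T)^{1/2}$ for a covariance matrix $A_Z$.
The channel adds an independent system $Z$ in the state $\omega(A_Z)$ and outputs the subsystem with Majorana operators
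\begin{equation}
c^Y=B\,c^X+\left(I-BB^T\right)^{1/2}c^Z\,.
\end{equation}
We also write $Y=\Phi X$.
The channel sends the covariance matrix $A$ to $BAB^T+N$.
We call it \emph{faithful} if $\|N\|<1$.
The restriction to a subsystem is the case $BB^T=I$, $N=0$.
\end{defn}

\begin{defn}[Fermionic Brascamp--Lieb constant]
Let $\mathbf\Phi=(\Phi_1,\ldots,\Phi_K)$ be Gaussian channels with input $X$, let $\mathbf p\in\mathbb R_{\ge0}^K$, and let $A$ be a covariance matrix.
We define
\begin{equation}\label{eq:fQ}
f_Q(\mathbf\Phi,\mathbf p,A)=\sup_{\rho_{XM}}F^Q(\rho_{XM})\,,\qquad F^Q(\rho_{XM})=S(X|M)-\sum_{i=1}^Kp_i\,S(\Phi_iX|M)\,,
\end{equation}
where the supremum is over all memories $M$ and all states whose marginal on $X$ has covariance matrix $A$.
\end{defn}

Thus $f_Q$ is the best constant in the \emph{generalized strong subadditivity}
\begin{equation}\label{eq:GSSA}
S(X|M)\le\sum_{i=1}^Kp_i\,S(\Phi_iX|M)+f_Q(\mathbf\Phi,\mathbf p,A)\,.
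\end{equation}
The best constant without constraints, or with a quadratic energy term, follows by optimizing over $A$.

De Palma and Trevisan \cite{DT} solved the corresponding bosonic problem for subsystems and measurements of quadratures.
Under a scaling condition on the weights, their constant equals the classical Brascamp--Lieb constant, which by Lieb's theorem \cite{lieb} is a supremum of differences of log-determinants.
It is approached at infinite temperature, where the noncommutativity and the memory play no role.
Fermions have no such classical limit.
The memory matters, and there is no a priori bound on its size, a known difficulty for optimizations over auxiliary quantum systems \cite{BG}.
We will see that the fermionic constant involves a continuous family of classical problems, coupled through a matrix-valued measure.

\begin{defn}[Spectral measure]\label{defn:nu}
Let $\cM$ be the set of the Borel measures $\nu$ on $[-1,1]$ with values in the positive semidefinite complex $n\times n$ matrices, with total mass $I$, and such that $\nu(-E)=\overline{\nu(E)}$ for every Borel set $E$.
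Let $\cM(A)$ be the set of those with $\int x\,\dd\nu(x)=A$.
For $t>1$, we set
\begin{equation}
G_\nu(t)=\int\frac{\dd\nu(x)}{t+x}\,,\qquad\alpha_\nu(t)=G_\nu(t)^{-1}\,.
\end{equation}
For a Gaussian channel $\Phi=(B,N)$ with output of size $m$, we set
\begin{equation}\label{eq:s}
s_\Phi(\nu)=\frac m2\ln2+\frac12\int_1^\infty\ln\det\frac{B\,\alpha_\nu(t)\,B^T+N_t}{t}\,\dd t\,,\qquad N_t=t\left(I-BB^T\right)+N\,.
\end{equation}
Finally, $F(\nu)=s_\id(\nu)-\sum_ip_i\,s_{\Phi_i}(\nu)$, where $\id=(I,0)$.
\end{defn}

The finitely supported measures describe the Gaussian states of $XM$, for which $s_\Phi(\nu)=S(\Phi X|M)$ (Proposition \ref{prop:gauss}).
Our first result is that no other state does better.

\begin{thm}\label{thm:main}
For any Gaussian channels $\mathbf\Phi$, any $\mathbf p\in\mathbb R_{\ge0}^K$ and any covariance matrix $A$, the supremum in \eqref{eq:fQ} can be restricted to Gaussian states, and
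\begin{equation}
f_Q(\mathbf\Phi,\mathbf p,A)=\max_{\nu\in\cM(A)}F(\nu)\,.
\end{equation}
\end{thm}

In fact, one Gaussian state works for all the channels at once, and the size of its memory depends only on $n$ and on the accuracy.

\begin{thm}\label{thm:univ}
Let $X$ have size $n$, and let $\rho_{XM}$ be any state whose marginal on $X$ has covariance matrix $A$.
There exists $\nu\in\cM(A)$ such that $s_\id(\nu)=S(X|M)(\rho)$ and $s_\Phi(\nu)\le S(\Phi X|M)(\rho)$ for every Gaussian channel $\Phi$.
Moreover, for any integer $k\ge1$ there exists a Gaussian state $\sigma_{XM'}$, with covariance matrix $A$ on $X$ and with $M'$ of size at most $2kn$, such that
\begin{equation}
S(X|M')(\sigma)\ge S(X|M)(\rho)-\frac{\pi n}{4k}\,,\qquad S(\Phi X|M')(\sigma)\le S(\Phi X|M)(\rho)
\end{equation}
for every Gaussian channel $\Phi$.
\end{thm}

The memory cannot be dropped.
If $M$ is required to be trivial, a non-Gaussian state can beat all the Gaussian states, already for subsystems of a system with four modes (Appendix \ref{app:counter}).

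Our last theorem concerns the relative entropy $S(\rho\|\sigma)=\tau(\rho\ln\rho-\rho\ln\sigma)$ with respect to a Gaussian state.
Here the answer requires no optimization.
We write product states as products in the algebra.

\begin{thm}\label{thm:rel}
Let $\sigma=\omega(A)$ be faithful, let $\Phi_i=(B_i,N_i)$ be faithful Gaussian channels, let $A_i=B_iAB_i^T+N_i$, and let $\mathbf p\in\mathbb R^K_{\ge0}$.
The inequality
\begin{equation}\label{eq:rel}
\sum_{i=1}^Kp_i\,S\left(\Phi_i(\rho_{XM})\,\middle\|\,\Phi_i(\sigma)\,\rho_M\right)\le S\left(\rho_{XM}\,\middle\|\,\sigma\,\rho_M\right)
\end{equation}
holds for all memories $M$ and all states $\rho_{XM}$ iff
\begin{equation}\label{eq:crit}
\sum_{i=1}^Kp_i\,B_i^T\left(I+A_i\right)^{-1}B_i\le\left(I+A\right)^{-1}\,.
\end{equation}
\end{thm}

The closest earlier result is the theorem of Carlen and Lieb \cite{CL}, which treats subsystems at infinite temperature ($A=0$) without memory.
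There, \eqref{eq:crit} reduces to their condition $\sum_ip_iB_i^TB_i\le I$.
They also allow densities that are not even; these correspond to a memory with one Majorana operator $c_0$ through $c_j\mapsto\mathrm i\,c_jc_0$.
Carlen and Maas \cite{CM} obtained sharp entropy decay for Fermi Ornstein--Uhlenbeck semigroups.
For bosons, Gaussian optimality has recently been proved in several problems without memory \cite{EPnI,GA}.
We do not use those results.

Our proof mixes the given state with an almost optimal Gaussian state, which carries its own memory, through a beam splitter.
This follows the semigroup method of Refs.~\cite{CCE,KS,DT}, combined with the rotation argument of Lieb \cite{lieb} in the entropic form of Geng and Nair \cite{GN}.
The main new step is to associate a measure in $\cM$ to every faithful state, Gaussian or not.
We prove that, to second order in the angle of the beam splitter, the conditional entropies of the weakly perturbed Gaussian input depend on the other input only through this measure.
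Therefore, optimality among Gaussian states is enough to control the derivative along the flow for every state.
This is in the spirit of the quasi-free description of fluctuations \cite{hudson,GVV}.
Resolvent formulas for the entropy of free fermions are well known \cite{CH}, and Fanizza \cite[Appendix A]{fanizza} has shown that fermionic Gaussian states satisfy all the balanced classical entropy inequalities.

Section \ref{sec:prel} collects the facts that we need on fermionic systems.
Section \ref{sec:gauss} studies the problem for Gaussian states.
Section \ref{sec:stam} proves a de Bruijn identity and a Stam inequality for arbitrary faithful states, and Section \ref{sec:unif} proves two estimates that do not depend on the memory.
Section \ref{sec:proof} contains the proofs of the theorems.
Section \ref{sec:appl} gives three applications:
\begin{itemize}
\item the complete contraction coefficients of Gaussian channels and the complete entropy decay rates of Gaussian semigroups, with respect to faithful Gaussian states;
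\item the best constant in the factorization of the relative entropy with memory for free-fermion Gibbs states, with its consequence for the heat-bath dynamics;
\item a formula for the fermionic squashed entanglement of Gaussian states.
\end{itemize}

\section{Preliminaries}\label{sec:prel}

We refer to \cite{AM,bravyi} for the following facts.
An orthogonal transformation of the Majorana operators gives new Majorana operators, so every subspace of $\mathbb R^n$ defines a subsystem $V$.
The marginal of $\rho$ is $\rho_V=\mathbb E_V(\rho)$, where $\mathbb E_V$ is the $\tau$-preserving conditional expectation onto $\cC(V)$.
On even elements, the conditional expectation that discards only $c_j$ is
\begin{equation}\label{eq:Ej}
\mathbb E_j(y)=\tfrac12\left(y+c_j\,y\,c_j\right)\,.
\end{equation}

Strong subadditivity holds in the form $S(X|YM)\le S(X|M)$.
If $X$ has size $n$ and $\varepsilon=\tau|\rho-\rho'|\le1$, the Alicki--Fannes inequality \cite{AF} gives
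\begin{equation}\label{eq:AF}
\left|S(X|M)(\rho)-S(X|M)(\rho')\right|\le2\left(n+1\right)\varepsilon\ln2+2\,h(\varepsilon)\,,
\end{equation}
where $h$ is the binary entropy.
Both statements reduce to the usual ones.
Indeed, we can make every size even by adding maximally mixed Majorana operators, and apply the Jordan--Wigner transformation in the order $X,M,Y$.
The marginals of an even state on contiguous blocks then become partial traces.

The Gaussian states are those that, after an orthogonal transformation, have the form $\prod_l(1+\mathrm i\,a_l\,c_{2l-1}c_{2l})$ with $|a_l|\le1$.
The nonzero eigenvalues of the covariance matrix are among the $\pm a_l$.
Products and marginals of Gaussian states are Gaussian.
The state $\omega(A)$ is faithful iff $\|A\|<1$, and in this case $\ln\omega(A)$ is an even polynomial of degree at most two.
Since $\Phi(1)=\omega(N)$, a faithful channel maps faithful states to faithful states, also in the presence of a memory.
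The entropy of $\omega(A)$ is
\begin{equation}\label{eq:SG}
S(X)=\frac n2\ln2-\frac12\sum_{q=1}^\infty\frac{\tr A^{2q}}{2q\left(2q-1\right)}=\frac n2\ln2+\frac12\int_1^\infty\ln\det\left(I+\frac At\right)\dd t\,,
\end{equation}
where the second equality follows by expanding the logarithm.

Let $X$ and $X'$ have the same size, with Majorana operators $c$ and $c'$.
The \emph{beam splitter} with angle $\theta$ has the outputs $X_\theta$ and $X'_\theta$, with Majorana operators
\begin{equation}\label{eq:BS}
\ee^{-\theta\Gamma}c\,\ee^{\theta\Gamma}=\cos\theta\,c+\sin\theta\,c'\,,\qquad\ee^{-\theta\Gamma}c'\,\ee^{\theta\Gamma}=\cos\theta\,c'-\sin\theta\,c\,,\qquad\Gamma=\frac12\sum_{j=1}^nc_j\,c_j'\,.
\end{equation}
Two independent copies of a Gaussian state are invariant under the beam splitter.

\begin{lem}\label{lem:chain}
For any product state $\rho_{XM}\,\sigma_{X'M'}$, any $\theta$ and any Gaussian channel $\Phi$,
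\begin{equation}
S(\Phi X_\theta|MM')+S(\Phi X'_\theta|X_\theta MM')\le S(\Phi X|M)+S(\Phi X'|M')\,,
\end{equation}
with equality for $\Phi=\id$.
\end{lem}
\begin{proof}
Let $Y=\Phi X$ and $Y'=\Phi X'$ be obtained with independent ancillas $Z$ and $Z'$.
The systems $Z_\theta$ and $Z'_\theta$ have the same joint state as $Z$ and $Z'$, hence $Y_\theta=\Phi X_\theta$ and $Y'_\theta=\Phi X'_\theta$.
The right-hand side equals
\begin{equation}
S(YY'|MM')=S(Y_\theta|MM')+S(Y'_\theta|Y_\theta MM')\,,
\end{equation}
which proves the claim for $\Phi=\id$.
In general, $Y_\theta$ is a subsystem of $X_\theta Z_\theta$, and $Z_\theta$ is independent of $Y_\theta'X_\theta MM'$.
Strong subadditivity then gives $S(Y'_\theta|Y_\theta MM')\ge S(Y'_\theta|X_\theta MM')$.
\end{proof}

\section{The Gaussian Brascamp--Lieb constant}\label{sec:gauss}

In this section, we study the functionals $s_\Phi$ and the constant
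\begin{equation}
f(\mathbf\Phi,\mathbf p,A)=\max_{\nu\in\cM(A)}F(\nu)\,.
\end{equation}
The sets $\cM$ and $\cM(A)$ are convex and weakly compact, and $\cM(A)$ contains the spectral resolution of $A$.

\begin{lem}\label{lem:cont}
$s_\Phi(\nu)$ is finite and jointly continuous in $(\Phi,\nu)$.
Consequently, the maximum that defines $f$ is achieved, and $f$ is upper semicontinuous in $(\mathbf\Phi,A)$.
\end{lem}
\begin{proof}
We have $t-1\le\alpha_\nu(t)\le t+1$.
By complex conjugation, $\pm N\le I-BB^T$.
Hence $N_t\ge0$ and
\begin{equation}
t-1\le B\,\alpha_\nu(t)\,B^T+N_t\le t+1\,.
\end{equation}
For $\nu\in\cM(A)$ and $t\to\infty$, we have $\alpha_\nu(t)=t+A+O(1/t)$, uniformly in $\nu$ and $A$.
Since $BAB^T+N$ is traceless, the integrand in \eqref{eq:s} is $O(1/t^2)$ uniformly.
Continuity follows by dominated convergence, and the remaining claims follow by compactness.
\end{proof}

Let a Gaussian state of $XM$ have covariance matrix $\hat A$.
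Its \emph{spectral measure} is the measure $\nu\in\cM$ such that $\nu(\{x\})$ is the block on $X$ of the spectral projector of $\hat A$ with eigenvalue $x$.

\begin{prop}\label{prop:gauss}
A Gaussian state with spectral measure $\nu$ has $S(\Phi X|M)=s_\Phi(\nu)$ for every Gaussian channel $\Phi$.
Conversely, any $\nu\in\cM$ supported on $r$ points is the spectral measure of a Gaussian state with a memory of size $(r-1)\,n$.
This state is faithful if the support lies in $(-1,1)$.
\end{prop}
\begin{proof}
$G_\nu(t)$ is the block on $X$ of $(t+\hat A)^{-1}$, so $\alpha_\nu(t)$ is the Schur complement of the block on $M$ in $t+\hat A$.
After the channel, this Schur complement becomes $B\alpha_\nu(t)B^T+N_t$.
The first claim follows from \eqref{eq:SG}.

For the converse, consider $\bigoplus_{x\in\operatorname{supp}\nu}\mathbb C^n$ with the conjugation $(\mathcal Jw)_x=\overline{w_{-x}}$.
Let $\hat A$ be the multiplication by $x$, which anticommutes with $\mathcal J$.
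The vectors $(\nu(\{x\})^{1/2}e_j)_x$, $j=1,\ldots,n$, are orthonormal and fixed by $\mathcal J$.
Complete them to an orthonormal basis of vectors fixed by $\mathcal J$.
In this basis $\hat A$ is Hermitian and purely imaginary, and $\omega(\hat A)$ is the required state.
\end{proof}

\begin{lem}\label{lem:grid}
For any $\nu\in\cM(A)$ and any integer $k\ge1$, there exists $\nu_k\in\cM(A)$ supported on at most $2k+1$ points such that, for every Gaussian channel $\Phi$ with output of size $m$,
\begin{equation}
s_\Phi(\nu)-\frac{\pi m}{4k}\le s_\Phi(\nu_k)\le s_\Phi(\nu)\,.
\end{equation}
\end{lem}
\begin{proof}
Split the mass at each $x$ between the two adjacent points $a\le x\le b$ of the grid $\{j/k:|j|\le k\}$, with weights that preserve the mean.
This multiplies $1/(t+x)$ by
\begin{equation}
1+\frac{(x-a)(b-x)}{(t+a)(t+b)}\in\left[1,\,1+\varepsilon_t\right]\,,\qquad\varepsilon_t=\frac1{4k^2\left(t-1\right)^2}\,.
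\end{equation}
Hence $\alpha_{\nu_k}\le\alpha_\nu\le(1+\varepsilon_t)\,\alpha_{\nu_k}$.
Since $N_t\ge0$, the same inequalities hold for the matrices $B\alpha B^T+N_t$.
The claim follows from $\int_1^\infty\ln(1+\varepsilon_t)\,\dd t=\pi/(2k)$.
\end{proof}

The functional $F$ is not a concave function of $\nu$ in general, but the following property replaces concavity.

\begin{lem}\label{lem:mid}
For any finitely supported $\nu,\,\nu'\in\cM(A)$ there exists $\nu''\in\cM(A)$ such that $2\,s_\Phi(\nu'')\le s_\Phi(\nu)+s_\Phi(\nu')$ for every Gaussian channel $\Phi$, with equality for $\Phi=\id$.
\end{lem}
\begin{proof}
Realize $\nu$ and $\nu'$ by independent Gaussian states, and take $\theta=\pi/4$.
Let $\nu_+$ be the spectral measure of $X_\theta$ with memory $MM'$, and let $\nu_-=(\nu+\nu')/2$ be that of $X'_\theta$ with memory $X_\theta MM'$.
Both are finitely supported and lie in $\cM(A)$.
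By Lemma \ref{lem:chain}, replacing $(\nu,\nu')$ with $(\nu_+,\nu_-)$ does not increase the sum of the two values of $s_\Phi$, and preserves it for $\Phi=\id$.
Moreover,
\begin{equation}
\alpha_{\nu_+}=\tfrac12\left(\alpha_\nu+\alpha_{\nu'}\right)\ge2\left(\alpha_\nu^{-1}+\alpha_{\nu'}^{-1}\right)^{-1}=\alpha_{\nu_-}\,.
\end{equation}
Iterate the construction.
For each $t$, the larger matrix decreases, the smaller one increases, and their difference is at least halved at each step.
They therefore have a common limit, which equals $\alpha_{\nu''}(t)$ for any weak limit point $\nu''$ of the iterates.
The claim follows by dominated convergence.
\end{proof}

\begin{defn}[Fisher information]
Let $\Phi$ be faithful, and let $\mu,\,\nu\in\cM$ have finite support in $(-1,1)$.
We define
\begin{equation}\label{eq:J}
J_\Phi(\nu\|\mu)=-\left.\frac{\dd}{\dd z}\,s_\Phi\left((1-z)\,\mu+z\,\nu\right)\right|_{z=0}\,.
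\end{equation}
\end{defn}

Under these assumptions, the integrand in \eqref{eq:s} is a smooth function of $(z,1/t)\in[0,1]^2$ that vanishes to second order at $1/t=0$.
We can therefore differentiate under the integral sign.
The next lemma states that an almost optimal measure is almost stationary, with a constant that does not depend on that measure.

\begin{lem}\label{lem:stat}
Let the $\Phi_i$ be faithful, and let $\mu,\,\nu\in\cM(A)$ have finite support in $(-1,1)$.
Suppose that $F(\mu)\ge f(\mathbf\Phi,\mathbf p,A)-\varepsilon$ with $0<\varepsilon\le1/4$, and that $G_\nu(1)\le\Lambda$ with $\Lambda\ge1$.
Then, with $P=\sum_ip_i$,
\begin{equation}
J_\id(\nu\|\mu)-\sum_{i=1}^Kp_i\,J_{\Phi_i}(\nu\|\mu)\ge-\left(1+7\,n\,P\,\Lambda^2\right)\sqrt\varepsilon\,.
\end{equation}
\end{lem}
\begin{proof}
Let $\nu_z=(1-z)\mu+z\nu$, $\psi(z)=F(\nu_z)$ and $\alpha=\alpha_{\nu_z}(t)$.
Set
\begin{equation}
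W=\alpha^{1/2}\left(G_\nu-G_\mu\right)\alpha^{1/2}\,,\qquad\Pi=\alpha^{1/2}B^T\left(B\alpha B^T+N_t\right)^{-1}B\,\alpha^{1/2}\,,
\end{equation}
so that $0\le\Pi\le I$.
From $\partial_z\alpha=-\alpha^{1/2}W\alpha^{1/2}$ and $\partial_z^2\alpha=2\,\alpha^{1/2}W^2\alpha^{1/2}$, we get
\begin{equation}
\partial_z^2\ln\det\left(B\alpha B^T+N_t\right)=2\tr\left[\Pi W^2\right]-\tr\left[(\Pi W)^2\right]\le2\tr W^2\,.
\end{equation}
For $\Phi=\id$, the left-hand side is $\tr W^2\ge0$.
Hence $\psi''(z)\ge-P\int_1^\infty\tr W^2\,\dd t$.

Let $z\le1/2$.
Then $G_\mu\le2\,\alpha^{-1}$, so $W\ge-2$.
For $t\le2$ we have $W\le3\Lambda$.
For $t\ge2$ we have $\|G_\nu-G_\mu\|\le2/(t^2-1)$, so $\|W\|\le2/(t-1)$.
It follows that $\psi''(z)\ge-13\,nP\Lambda^2$.
Since $\nu_z\in\cM(A)$,
\begin{equation}
\varepsilon\ge\psi(z)-\psi(0)\ge z\,\psi'(0)-7\,nP\Lambda^2z^2\,.
\end{equation}
The claim follows by taking $z=\sqrt\varepsilon$.
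\end{proof}

\section{Stam inequality}\label{sec:stam}

We now extend the spectral measure to non-Gaussian states, and prove that it controls the derivatives of the conditional entropies.

\begin{defn}[Spectral measure of a faithful state]
Let $\rho_{XM}=\sum_a\lambda_aP_a$ be the spectral decomposition of a faithful state, and let $c_j$ be the Majorana operators of $X$.
We define
\begin{equation}\label{eq:nurho}
\nu_\rho=\sum_{a,b}\frac{\lambda_a+\lambda_b}2\,T^{ab}\,\delta_{x_{ab}}\,,\qquad T^{ab}_{jk}=\tau(P_a\,c_j\,P_b\,c_k)\,,\qquad x_{ab}=\frac{\lambda_a-\lambda_b}{\lambda_a+\lambda_b}\,.
\end{equation}
\end{defn}

\begin{lem}\label{lem:mod}
If $\rho_X$ has covariance matrix $A$, then $\nu_\rho\in\cM(A)$, and $\nu_\rho$ has finite support in $(-1,1)$.
If $\rho$ is Gaussian, $\nu_\rho$ is the spectral measure of Section \ref{sec:gauss}.
\end{lem}
\begin{proof}
We have $T^{ab}\ge0$ and $\overline{T^{ab}}=T^{ba}$, which gives positivity and symmetry.
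Moreover,
\begin{equation}
\int(1+x)\,\dd\nu_\rho(x)=\sum_{a,b}\lambda_a\,T^{ab}=I+A\,.
\end{equation}
This identity and its complex conjugate give the total mass and the first moment.

For the last claim we can take $M$ trivial, since both measures are blocks of the corresponding measures for the whole system.
Let $Av=xv$ and $c(v)=\sum_jv_jc_j$.
The product form of $\rho$ gives
\begin{equation}
(1+x)\,\rho\,c(v)=(1-x)\,c(v)\,\rho\,.
\end{equation}
Hence $P_b\,c(v)\,P_a=0$, and so $T^{ab}v=0$, unless $x_{ab}=x$.
Since the total mass is $I$, $\nu_\rho$ is the spectral resolution of $A$.
\end{proof}

The following proposition is the key step of the proof.

\begin{prop}\label{prop:second}
Let $\rho_{XM}$ be any faithful state, let $\sigma_{X'M'}$ be a faithful Gaussian state with spectral measure $\mu$, and let $\Phi$ be faithful.
In the product state $\rho\,\sigma$, for $\theta\to0$,
\begin{equation}\label{eq:second}
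S(\Phi X'_\theta|X_\theta MM')=s_\Phi(\mu)-\theta^2J_\Phi(\nu_\rho\|\mu)+O(\theta^3)\,.
\end{equation}
\end{prop}
\begin{proof}
If $\rho$ is Gaussian, the spectral measure of $X'_\theta$ with memory $X_\theta MM'$ is $\cos^2\theta\,\mu+\sin^2\theta\,\nu_\rho$, and \eqref{eq:second} follows from Proposition \ref{prop:gauss}.
For any faithful $\rho$, Proposition \ref{prop:gauss} and Lemma \ref{lem:mod} provide a faithful Gaussian state with the same spectral measure.
It is then enough to prove that the Taylor coefficients of the left-hand side up to the second order depend on $\rho$ only through $\nu_\rho$.

Include the ancilla of $\Phi$ in $\sigma$, and let $R=XM$.
For $V=(\Phi X')M'$ or $V=M'$, let
\begin{equation}
\xi(\theta)=\mathbb E_{RV}\left(\ee^{\theta\Gamma}\rho\,\sigma\,\ee^{-\theta\Gamma}\right)=\xi_0+\theta\,\xi_1+\theta^2\xi_2+O(\theta^3)\,.
\end{equation}
The left-hand side of \eqref{eq:second} is the difference of the entropies of these two states, and equals $s_\Phi(\mu)$ at $\theta=0$.
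Fix one of the two choices of $V$.
The state $\xi_0=\rho\,\sigma_V$ is faithful, so the entropy of $\xi(\theta)$ is smooth near zero.
Let $L=\ln\xi_0=\ln\rho+\ln\sigma_V$.
The first-order coefficient of the entropy is $-\tau(\xi_1L)$, which vanishes because $\xi_1$ is odd in the Majorana operators of $R$.
The second-order coefficient is
\begin{equation}\label{eq:kappa}
\frac12\,\tau\left([\Gamma,\rho\sigma]\,[\Gamma,L]\right)-\frac12\int_0^\infty\tau\left((\xi_0+y)^{-1}\xi_1\,(\xi_0+y)^{-1}\xi_1\right)\dd y\,,
\end{equation}
where the first term equals $-\tau(\xi_2L)$.

The projectors $P_a$ are even, so they commute with all the operators of the other systems.
We have
\begin{align}
P_a\,[\Gamma,\rho\sigma]\,P_b&=\frac12\sum_jP_ac_jP_b\left(\lambda_b\,c'_j\sigma-\lambda_a\,\sigma c'_j\right)\,,\nonumber\\
P_a\,\xi_1\,P_b&=\frac12\sum_jP_ac_jP_b\;\mathbb E_V\!\left(\lambda_b\,c'_j\sigma-\lambda_a\,\sigma c'_j\right)\,,\nonumber\\
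P_b\,[\Gamma,L]\,P_a&=\frac12\sum_kP_bc_kP_a\left(c'_k\ln\frac{\lambda_a}{\lambda_b}+[c'_k,\ln\sigma_V]\right)\,,
\end{align}
and $(\xi_0+y)^{-1}=\sum_aP_a(\lambda_a\sigma_V+y)^{-1}$.
If $v,\,v'$ are odd elements of $\cC(R)$ and $w,\,w'$ are odd elements of the other systems, then $\tau(vwv'w')=-\tau(vv')\,\tau(ww')$.
Therefore, \eqref{eq:kappa} has the form
\begin{equation}\label{eq:hom}
\sum_{a,b}\sum_{j,k}T^{ab}_{jk}\,g_{jk}(\lambda_a,\lambda_b)\,,
\end{equation}
where the functions $g_{jk}$ depend only on $\sigma$ and $V$.
These functions are homogeneous of degree one.
This is clear for the first term of \eqref{eq:kappa}, and follows for the second by rescaling $y$.
Hence \eqref{eq:hom} equals $\sum_{j,k}\int g_{jk}(1+x,1-x)\,\dd(\nu_\rho)_{jk}(x)$, which depends on $\rho$ only through $\nu_\rho$.
\end{proof}

\begin{defn}[Flow]\label{defn:flow}
Let $\rho_{XM}$ be a faithful state and let $\sigma_{X'M'}$ be a faithful Gaussian state.
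For $u\ge0$, we denote by $\rho_u$ the marginal of $\rho\,\sigma$ on $X(u)MM'$, where $X(u)$ has Majorana operators
\begin{equation}
\ee^{-u/2}\,c+\sqrt{1-\ee^{-u}}\;c'\,.
\end{equation}
We denote by $\nu_u$ the spectral measure of $\rho_u$, with memory $MM'$.
\end{defn}

The state $\rho_u$ is faithful, continuous in $u\ge0$ and smooth in $u>0$.

\begin{prop}[De Bruijn identity and Stam inequality]\label{prop:stam}
Let $\mu$ be the spectral measure of $\sigma$.
For any faithful Gaussian channel $\Phi$ and any $u>0$,
\begin{equation}
\frac{\dd}{\dd u}\,S(\Phi X(u)|MM')\le J_\Phi(\nu_u\|\mu)\,,
\end{equation}
with equality for $\Phi=\id$.
\end{prop}
\begin{proof}
Apply Lemma \ref{lem:chain} and Proposition \ref{prop:second} to $\rho_u$ and to a new independent copy $\sigma_{X''M''}$ of $\sigma$.
We get
\begin{equation}\label{eq:step}
S(\Phi X(u)_\theta|MM'M'')\le S(\Phi X(u)|MM')+\theta^2J_\Phi(\nu_u\|\mu)+O(\theta^3)\,,
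\end{equation}
with equality for $\Phi=\id$.
Let $\ee^{-\delta}=\cos^2\theta$.
The Majorana operators of $X(u)_\theta$ are $\ee^{-(u+\delta)/2}c+a\,c'+b\,c''$, with $a^2+b^2=1-\ee^{-u-\delta}$.
Rotate the pairs $(X',X'')$ and $(M',M'')$ by the same angle, so that $a\,c'+b\,c''$ becomes $\sqrt{a^2+b^2}\,c'$.
This preserves the state of the two copies of $\sigma$ and the system $M'M''$.
After the rotation, $M''$ is independent of $X(u)_\theta MM'$.
The left-hand side of \eqref{eq:step} is therefore $S(\Phi X(u+\delta)|MM')$.
The claim follows since $\delta=\theta^2+O(\theta^4)$.
\end{proof}

\section{Uniform estimates along the flow}\label{sec:unif}

The maximum of $F$ need not be achieved by a finitely supported measure.
We will therefore use Gaussian states with growing memories, and we need estimates that do not depend on them.

\begin{lem}\label{lem:G1}
For any faithful $\rho_{XM}$ and any $U>0$ there exists $\Lambda\ge1$, independent of $\sigma$ and of $M'$, such that $G_{\nu_u}(1)\le\Lambda$ for $0\le u\le U$.
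\end{lem}
\begin{proof}
Choose $\delta>0$ with $\rho_{XM}\ge\delta\,\rho_M$, and let $\kappa=\sqrt{1-\ee^{-u}}$.
The map $\rho\mapsto\rho_u$ is linear and positive.
Its value at $\rho_M$ is the product of $\rho_M$ with the element obtained from $\sigma$ by multiplying each monomial by $\kappa$ for each Majorana operator of $X'$ that it contains.
With $X'$ identified with $X(u)$, this element is
\begin{equation}
\prod_{j=1}^n\left(\kappa\,\id+(1-\kappa)\,\mathbb E_j\right)(\sigma)\ge(1-\kappa)^n\,\sigma_{M'}\,.
\end{equation}
Hence $\rho_u\ge\delta\,(1-\kappa)^n\rho_M\,\sigma_{M'}$.
On the other hand, \eqref{eq:Ej} gives $y\le2\,\mathbb E_j(y)$ for even $y\ge0$, so $\rho_u\le2^n\rho_M\,\sigma_{M'}$.
Let now $c_j$ be the Majorana operators of $X(u)$, which commute with $\rho_M\,\sigma_{M'}$.
The two bounds imply
\begin{equation}
\rho_{u,j}:=c_j\,\rho_u\,c_j\le C\,\rho_u\,,\qquad C=\frac{2^n}{\delta\left(1-\sqrt{1-\ee^{-U}}\right)^n}\,.
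\end{equation}
Equivalently, $\rho_{u,j}^{1/2}\,\rho_u^{-1}\rho_{u,j}^{1/2}\le C$.
From \eqref{eq:nurho},
\begin{equation}
\tr G_{\nu_u}(1)=\sum_{a,b}\frac{(\lambda_a+\lambda_b)^2}{4\,\lambda_a}\tr T^{ab}=\sum_{j=1}^n\frac{3+\tau\left(\rho_u^{-1}\rho_{u,j}^2\right)}4\le\frac{n\,(3+C)}4\,.\qedhere
\end{equation}
\end{proof}

\begin{lem}\label{lem:long}
There exists a function $\eta$, depending only on $\mathbf\Phi$ and $\mathbf p$, such that $|F^Q(\rho_u)-F^Q(\sigma)|\le\eta(u)$ and $\eta(u)\to0$ for $u\to\infty$.
\end{lem}
\begin{proof}
The state $\rho_u$ is a marginal of the output of the beam splitter with $\cos\theta=\ee^{-u/2}$.
At $\theta=\pi/2$, the same marginal is $\rho_M\,\sigma$, on which $F^Q$ takes the value $F^Q(\sigma)$.
Since $\|\Gamma\|\le n/2$, we have $\tau|\rho_u-\rho_M\,\sigma|\le n\arcsin\ee^{-u/2}$.
Channels do not increase this distance, and the claim follows from \eqref{eq:AF}.
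\end{proof}

\section{Proofs of the theorems}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}

By Proposition \ref{prop:gauss} and Lemma \ref{lem:grid}, the supremum over Gaussian states equals $f=f(\mathbf\Phi,\mathbf p,A)$.
We have to prove that $F^Q(\rho)\le f$ for every state $\rho_{XM}$ with covariance matrix $A$ on $X$.

Suppose first that $\rho$ and the $\Phi_i$ are faithful, so that $I+A>0$.
Let $0<\varepsilon\le1/4$, and choose a Gaussian state $\sigma_{X'M'}=\omega(\hat A)$ with covariance matrix $A$ on $X'$ and $F^Q(\sigma)>f-\varepsilon$.
We can take $\sigma$ faithful.
Indeed, let $D=I\oplus\kappa I$, with $\kappa<1$ close to one on the memory.
Then $D\hat AD$ has the same block on $X'$, and
\begin{equation}
I+D\hat AD=D\,(I+\hat A)\,D+0\oplus(1-\kappa^2)\,I>0\,.
\end{equation}

Consider the flow of Definition \ref{defn:flow}.
Both inputs have covariance matrix $A$, hence $\nu_u\in\cM(A)$ for all $u$.
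Fix $U>0$, and let $\Lambda$ be as in Lemma \ref{lem:G1}.
Proposition \ref{prop:stam} and Lemma \ref{lem:stat} give, for $0<u\le U$,
\begin{equation}
\frac{\dd}{\dd u}F^Q(\rho_u)\ge J_\id(\nu_u\|\mu)-\sum_{i=1}^Kp_i\,J_{\Phi_i}(\nu_u\|\mu)\ge-\left(1+7\,nP\Lambda^2\right)\sqrt\varepsilon\,.
\end{equation}
We have $F^Q(\rho_0)=F^Q(\rho)$ and $F^Q(\sigma)\le f$.
Integrating and using Lemma \ref{lem:long}, we get
\begin{equation}
F^Q(\rho)\le f+\eta(U)+U\left(1+7\,nP\Lambda^2\right)\sqrt\varepsilon\,.
\end{equation}
Neither $\Lambda$ nor $\eta$ depends on $\varepsilon$.
Letting first $\varepsilon\to0$ and then $U\to\infty$ gives $F^Q(\rho)\le f$.

In the general case, apply this bound to the faithful state $\kappa\rho+1-\kappa$ and to the faithful channels $(B_i,\kappa N_i)$, with $0<\kappa<1$.
For $\kappa\to1$, the left-hand side converges to $F^Q(\rho)$, and the upper limit of the right-hand side is at most $f$ by Lemma \ref{lem:cont}.
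\qed

\subsection{Proof of Theorem \ref{thm:univ}}

Fix finitely many Gaussian channels $\Phi_1,\ldots,\Phi_K$.
Let $\mathcal R$ be the set of the $(a_0,\ldots,a_K)\in\mathbb R^{K+1}$ for which there exists $\nu\in\cM(A)$ with
\begin{equation}
a_0\le s_\id(\nu)\,,\qquad a_i\ge s_{\Phi_i}(\nu)\,,\quad i=1,\,\ldots,\,K\,.
\end{equation}
By Lemma \ref{lem:cont}, $\mathcal R$ is closed.
By Lemmas \ref{lem:grid} and \ref{lem:mid}, it contains the midpoint of any two of its points, so it is convex.

Let $b_0=S(X|M)(\rho)$ and $b_i=S(\Phi_iX|M)(\rho)$, and suppose that $b\notin\mathcal R$.
There is then a separating functional:
\begin{equation}
p_0\,b_0-\sum_{i=1}^Kp_i\,b_i>\sup_{a\in\mathcal R}\left(p_0\,a_0-\sum_{i=1}^Kp_i\,a_i\right)\,.
\end{equation}
Since the supremum is finite, all the coefficients $p_0,\ldots,p_K$ are nonnegative.
Since $s_\id$ is bounded, the strict inequality survives a small increase of $p_0$.
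We can then normalize $p_0=1$, which contradicts Theorem \ref{thm:main}.
Hence $b\in\mathcal R$.

We have proved that the closed sets
\begin{equation}
\left\{\nu\in\cM(A):s_\id(\nu)\ge S(X|M)(\rho)\,,\;s_\Phi(\nu)\le S(\Phi X|M)(\rho)\right\}\,,
\end{equation}
indexed by the Gaussian channels $\Phi$, have the finite intersection property.
By compactness they have a common point $\nu$, and the choice $\Phi=\id$ gives $s_\id(\nu)=S(X|M)(\rho)$.
The second claim follows from Lemma \ref{lem:grid} and Proposition \ref{prop:gauss}.
\qed

\subsection{Proof of Theorem \ref{thm:rel}}

We use $\sigma=\omega(A)$ with a trivial memory, so that its spectral measure $\mu$ has $\alpha_\mu(t)=t+A$.
For a faithful channel $\Phi=(B,N)$, let $A_\Phi=BAB^T+N$ and $D_\Phi(\rho)=S(\Phi(\rho_{XM})\|\Phi(\sigma)\,\rho_M)$.
If $\rho_X$ has covariance matrix $A_\rho$, then
\begin{align}\label{eq:D}
D_\Phi(\rho)&=s_\Phi(\mu)-S(\Phi X|M)(\rho)+\ell_\Phi(A_\rho-A)\,,\nonumber\\
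\ell_\Phi(\Delta)&=\frac12\int_1^\infty\tr\left[(t+A_\Phi)^{-1}B\,\Delta\,B^T\right]\dd t\,.
\end{align}
Indeed, $\ln\Phi(\sigma)$ is quadratic, so the first identity holds with some linear functional $\ell_\Phi$.
Since $D_\Phi$ is minimal at $\sigma$, this functional is the differential of the Gaussian entropy \eqref{eq:SG}.

Let $\nu\in\cM$ have finite support in $(-1,1)$ and first moment $A_\nu$.
Expanding $t+A=(t+x)+(A-x)$ gives
\begin{equation}
R_\nu(t):=(t+A)\left(G_\nu-G_\mu\right)(t+A)+A_\nu-A=\int\frac{(A-x)\,\dd\nu(x)\,(A-x)}{t+x}\ge0\,.
\end{equation}
Differentiating \eqref{eq:s}, we find
\begin{equation}
\mathcal I_\Phi(\nu):=J_\Phi(\nu\|\mu)+\ell_\Phi(A_\nu-A)=\frac12\int_1^\infty\tr\left[B^T(t+A_\Phi)^{-1}B\,R_\nu(t)\right]\dd t\,.
\end{equation}
Therefore,
\begin{align}\label{eq:IZ}
\mathcal I_\id(\nu)-\sum_{i=1}^Kp_i\,\mathcal I_{\Phi_i}(\nu)&=\frac12\int_1^\infty\tr\left[\Xi(t)\,R_\nu(t)\right]\dd t\,,\\
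\Xi(t)&=(t+A)^{-1}-\sum_{i=1}^Kp_i\,B_i^T(t+A_i)^{-1}B_i\,.\nonumber
\end{align}
Condition \eqref{eq:crit} is $\Xi(1)\ge0$.

\emph{Sufficiency.}
Let $\mathbf B$ be the matrix obtained by stacking the $\sqrt{p_i}\,B_i$.
The condition $\Xi(t)\ge0$ is equivalent to
\begin{equation}\label{eq:lin}
\mathbf B\,(t+A)\,\mathbf B^T\le\bigoplus_{i=1}^K(t+A_i)\,,
\end{equation}
since both state that $\left(\bigoplus_i(t+A_i)\right)^{-1/2}\mathbf B\,(t+A)^{1/2}$ is a contraction.
Suppose that \eqref{eq:lin} holds at $t=1$.
Adding this inequality and its complex conjugate with weights $(t+1)/2$ and $(t-1)/2$ gives \eqref{eq:lin} for every $t\ge1$.
Hence \eqref{eq:IZ} is nonnegative.

Let $\rho$ be faithful, and consider its flow.
The covariance matrix of $X(u)$ is $A+\ee^{-u}(A_\rho-A)$.
Proposition \ref{prop:stam} and \eqref{eq:D} then give
\begin{equation}
-\frac{\dd}{\dd u}D_\Phi(\rho_u)\le\mathcal I_\Phi(\nu_u)\,,
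\end{equation}
with equality for $\Phi=\id$.
It follows that $D_\id(\rho_u)-\sum_ip_iD_{\Phi_i}(\rho_u)$ is nonincreasing.
It tends to zero because $\rho_u\to\sigma\rho_M$, so it is nonnegative at $u=0$.
This proves \eqref{eq:rel} for faithful states, and for all states by continuity.

\emph{Necessity.}
By \eqref{eq:D}, a Gaussian state with spectral measure $(1-z)\mu+z\nu$ has $D_\Phi=z\,\mathcal I_\Phi(\nu)+o(z)$.
Hence \eqref{eq:rel} implies that \eqref{eq:IZ} is nonnegative.
For $v\in\mathbb C^n$ with $|v|^2\le1/2$ and $0<y<1$, choose
\begin{equation}
\nu=vv^\dag\,\delta_{-y}+\overline{vv^\dag}\,\delta_y+\left(I-vv^\dag-\overline{vv^\dag}\right)\delta_0\,.
\end{equation}
The function $\Xi$ is continuous on $[1,\infty)$ and is $O(1/t)$.
For $y\to1$, the contributions of the atoms at $0$ and $y$ to \eqref{eq:IZ} stay bounded, while that of the atom at $-y$ is
\begin{equation}
\frac12\left(v^\dag(I+A)\,\Xi(1)\,(I+A)\,v+o(1)\right)\ln\frac1{1-y}\,.
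\end{equation}
Since $I+A$ is invertible, we conclude that $\Xi(1)\ge0$.
\qed

\section{Applications}\label{sec:appl}

\subsection{Contraction coefficients and entropy decay}

An entropic inequality is called \emph{complete} if it holds in the presence of an arbitrary memory.
Gao and Rouz\'e \cite{GR} proved general complete strong data-processing and modified logarithmic Sobolev inequalities, with constants that depend on the dimension.
For fermionic Gaussian channels, Theorem \ref{thm:rel} gives the exact constants.
In contrast with \cite{CM}, we do not assume detailed balance.

\begin{prop}
Let $\sigma=\omega(A)$ be faithful, and let $\alpha=I+A$.
\begin{enumerate}
\item For a faithful Gaussian channel $\Phi=(B,N)$, the smallest $\eta$ such that
\begin{equation}
S(\Phi(\rho_{XM})\|\Phi(\sigma)\,\rho_M)\le\eta\,S(\rho_{XM}\|\sigma\rho_M)
\end{equation}
for all $M$ and all $\rho_{XM}$ is $\eta=\left\|(I+BAB^T+N)^{-1/2}B\,\alpha^{1/2}\right\|^2$.
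\item Let $(\Phi_u)_{u\ge0}$ be a semigroup of Gaussian channels that fix $\sigma$, with $B_u=\ee^{-uL}$.
Then
\begin{equation}
S(\Phi_u(\rho_{XM})\|\sigma\rho_M)\le\ee^{-\gamma u}\,S(\rho_{XM}\|\sigma\rho_M)
\end{equation}
holds for all $u\ge0$, all $M$ and all $\rho_{XM}$ iff $L\,\alpha+\alpha\,L^T\ge\gamma\,\alpha$.
\end{enumerate}
\end{prop}
\begin{proof}
The first claim is Theorem \ref{thm:rel} with $K=1$.
The channels $\Phi_u$ are faithful because they fix a faithful state.
By the first claim, the decay holds iff $\ee^{\gamma u}B_u\,\alpha\,B_u^T\le\alpha$ for all $u\ge0$.
The derivative of the left-hand side is $-\ee^{\gamma u}B_u(L\alpha+\alpha L^T-\gamma\alpha)B_u^T$, and the second claim follows.
\end{proof}

\subsection{Factorization of the relative entropy and heat-bath dynamics}

Let $X=X_1\ldots X_r$ be divided into $r\ge2$ sites, and let $X_l^c$ be the complement of the site $l$.
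The \emph{conditional relative entropy} \cite{CLP} of the site $l$ is
\begin{equation}
\mathcal D_l(\rho)=S(\rho_{XM}\|\sigma\rho_M)-S\left(\rho_{X_l^cM}\,\middle\|\,\sigma_{X_l^c}\,\rho_M\right)\ge0\,.
\end{equation}
Bounding the relative entropy by the sum of these terms is a standard route to fast thermalization.
Such bounds have been studied for product states \cite{CLP} and for commuting Hamiltonians under mixing assumptions \cite{BCLPR}; see also \cite{LC}.
The Hamiltonians below need not have commuting terms or finite range.

\begin{prop}\label{prop:fact}
Let $\sigma=\omega(A)$ be faithful, let $\alpha=I+A$, and let $Q$ be the block-diagonal part of $\alpha^{-1}$ with respect to the sites.
The smallest $C$ such that
\begin{equation}\label{eq:fact}
S(\rho_{XM}\|\sigma\rho_M)\le C\sum_{l=1}^r\mathcal D_l(\rho)
\end{equation}
for all $M$ and all $\rho_{XM}$ is $C_*=\|Q^{1/2}\alpha\,Q^{1/2}\|$.
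If $\sigma$ is the Gibbs state at inverse temperature $\beta$ of a quadratic Hamiltonian whose one-particle energies have absolute value at most $E$, then $C_*\le\ee^{\beta E}$.
\end{prop}
\begin{proof}
Let $B_l$ select $X_l^c$.
For $C>1/r$, \eqref{eq:fact} is \eqref{eq:rel} with $p_l=C/(Cr-1)$.
By Theorem \ref{thm:rel}, it is equivalent to
\begin{equation}
\alpha^{-1}\le C\sum_{l=1}^r\left(\alpha^{-1}-B_l^T\left(B_l\,\alpha\,B_l^T\right)^{-1}B_l\right)=C\,\alpha^{-1}Q^{-1}\alpha^{-1}\,,
\end{equation}
where we have used the formula for the inverse of a block matrix.
This condition is $\alpha\le C\,Q^{-1}$, that is, $C\ge C_*$.
Each diagonal block of $\alpha$ dominates the corresponding block of $Q^{-1}$, so $C_*\ge1>1/r$, and $C_*$ is the smallest constant.
For the Gibbs state, $\|A\|\le\tanh(\beta E/2)$, hence $C_*\le\|\alpha\|\,\|\alpha^{-1}\|\le\ee^{\beta E}$.
\end{proof}

The \emph{heat-bath dynamics} has generator $\mathcal L=\sum_l(\mathcal P_l-\id)$, where $\mathcal P_l$ discards the site $l$ and restores it with the Petz map:
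\begin{equation}
\mathcal P_l(\rho)=\sigma^{1/2}\,\sigma_{X_l^c}^{-1/2}\,\rho_{X_l^cM}\,\sigma_{X_l^c}^{-1/2}\,\sigma^{1/2}\,.
\end{equation}

\begin{cor}
For the Gibbs state of Proposition \ref{prop:fact}, any number $r\ge2$ of sites, any $\rho_{XM}$ and any $u\ge0$,
\begin{equation}
S\left(\ee^{u\mathcal L}(\rho_{XM})\,\middle\|\,\sigma\rho_M\right)\le\exp\left(-\ee^{-\beta E}\,u\right)S(\rho_{XM}\|\sigma\rho_M)\,.
\end{equation}
\end{cor}
\begin{proof}
The dynamics preserves $\rho_M$.
The data-processing inequality for the Petz map gives
\begin{equation}
S(\mathcal P_l(\rho)\|\sigma\rho_M)\le S(\rho\|\sigma\rho_M)-\mathcal D_l(\rho)\,.
\end{equation}
By convexity and \eqref{eq:fact}, for $0<\delta\le1/r$ the channel $\id+\delta\mathcal L$ multiplies the relative entropy by at most $1-\delta\,\ee^{-\beta E}$.
The claim follows by iterating and letting $\delta\to0$.
\end{proof}

\subsection{Squashed entanglement}

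The fermionic version of the squashed entanglement \cite{CW} of a state of $X=X_1X_2$ is
\begin{equation}
E_{\mathrm{sq}}(\rho_X)=\frac12\inf_{\rho_{XM}}\left(S(X_1|M)+S(X_2|M)-S(X|M)\right)\,,
\end{equation}
where the infimum is over all the extensions of $\rho_X$ to fermionic memories of any finite size.
The next result is a fermionic counterpart of the extremality of Gaussian states of \cite{WGC}, and it also bounds the size of the extension.

\begin{prop}
Let $\rho_X$ have covariance matrix $A$, and let $\alpha_{\nu,1}$ and $\alpha_{\nu,2}$ be the diagonal blocks of $\alpha_\nu$ on $X_1$ and $X_2$.
Then,
\begin{equation}
E_{\mathrm{sq}}(\rho_X)\ge E_{\mathrm{sq}}(\omega(A))=\frac14\min_{\nu\in\cM(A)}\int_1^\infty\ln\frac{\det\alpha_{\nu,1}(t)\,\det\alpha_{\nu,2}(t)}{\det\alpha_\nu(t)}\,\dd t\,.
\end{equation}
For any integer $k\ge1$, a Gaussian extension with a memory of size at most $2kn$ achieves $E_{\mathrm{sq}}(\omega(A))$ within $\pi n/(8k)$.
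\end{prop}
\begin{proof}
Apply Theorem \ref{thm:main} to the two restrictions with $p_1=p_2=1$.
It shows that the minimum is a lower bound for the squashed entanglement of every state with covariance matrix $A$.
Apply Lemma \ref{lem:grid} and Proposition \ref{prop:gauss} to a minimizer.
The resulting Gaussian state is an extension of $\omega(A)$, and it achieves the minimum within $\pi n/(8k)$.
\end{proof}

\appendix

\section{Fermionic Brascamp--Lieb inequalities}\label{app:BL}

Entropy inequalities of the form \eqref{eq:rel} are dual to trace inequalities \cite{CL,BSW}.
Theorem \ref{thm:rel} thus gives a Brascamp--Lieb inequality for every faithful Gaussian state.
We denote by $\Phi^\dag$ the adjoint of $\Phi$ with respect to $\tau$.

\begin{cor}
In the setting of Theorem \ref{thm:rel}, suppose that \eqref{eq:crit} holds.
Then, for any even self-adjoint $H_i\in\cC(\Phi_iX)$,
\begin{equation}
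\tau\left(\exp\left(\ln\sigma+\sum_{i=1}^Kp_i\,\Phi_i^\dag(H_i)\right)\right)\le\prod_{i=1}^K\tau\left(\exp\left(\ln\Phi_i(\sigma)+H_i\right)\right)^{p_i}\,.
\end{equation}
\end{cor}
\begin{proof}
Let $\rho$ be the state proportional to the exponential on the left-hand side.
By \eqref{eq:rel}, the logarithm of the left-hand side is
\begin{equation}
\sum_{i=1}^Kp_i\,\tau(\Phi_i(\rho)H_i)-S(\rho\|\sigma)\le\sum_{i=1}^Kp_i\left(\tau(\Phi_i(\rho)H_i)-S(\Phi_i(\rho)\|\Phi_i(\sigma))\right)\,.
\end{equation}
The Gibbs variational principle bounds the $i$-th bracket by $\ln\tau(\exp(\ln\Phi_i(\sigma)+H_i))$.
\end{proof}

\section{Failure of Gaussian optimality without memory}\label{app:counter}

Let $X$ have size $8$, with Majorana operators labeled by the points of $\mathbb F_2^3$.
Let $Y_1,\ldots,Y_{14}$ be the subsystems of size $4$ given by the affine planes.

\begin{prop}
Every Gaussian state of $X$ satisfies
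\begin{equation}\label{eq:counter}
S(X)-\frac13\sum_{i=1}^{14}S(Y_i)\le-\frac{16}3\ln2\,,
\end{equation}
while there is a state of $X$ for which the left-hand side equals $-\frac{14}3\ln2$.
\end{prop}
\begin{proof}
Consider the linear map that sends an $8\times8$ complex matrix to the direct sum of the restrictions of its antisymmetric part to the $14$ planes.
It has norm at most $1$ for the operator norm.
Any two points lie in exactly three planes, so it has norm at most $\sqrt3$ for the Hilbert--Schmidt norm.
By Riesz--Thorin interpolation for Schatten norms, the restrictions $A_i$ of a covariance matrix $A$ satisfy
\begin{equation}
\sum_{i=1}^{14}\tr A_i^{2q}\le3\tr A^{2q}\,,\qquad q=1,\,2,\,\ldots\,.
\end{equation}
The series in \eqref{eq:SG} now gives \eqref{eq:counter}.

For the second claim we use the Majorana stabilizer state \cite{BTL} of the extended Hamming code.
Let $g_i$ be the product of the four Majorana operators of $Y_i$.
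The $g_i$ are self-adjoint and square to one.
They commute, because any two planes meet in an even number of points.
The indicator functions of the planes are the nonconstant elements of the four-dimensional space of the affine functions on $\mathbb F_2^3$.
Let the first four planes form a basis, and set $\rho=\prod_{i=1}^4(1+g_i)$.
This state is $16$ times a projector, so $S(X)=0$.
Its marginal on each $Y_i$ is $1\pm g_i$, so $S(Y_i)=\ln2$.
\end{proof}

\end{document}
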